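# THE PRICE OF FINITE ROLLOUTS IN TEMPORAL-LOGIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reachability surrogates for Büchi objectives have recently been justified under two assumptions: satisfying trajectories wait at most $R$ steps for acceptance in expectation, and failing trajectories make at most $M$ accepting visits in expectation. We determine what these assumptions allow when $R,M\ge1$ are known. With unlimited rollouts of length $T$, the best worst-case regret is $(1+o(1))\sqrt{RM/(2T)}$ as $T/(RM)\to\infty$, and a reachability window attains it. We then find, up to absolute constants, the expected number of steps needed to select an $\varepsilon$-optimal policy from a finite class, for small $\varepsilon$. Per policy and at constant confidence, it is $RM/\varepsilon^4$ for rollouts of one fixed length and $RM/\varepsilon^3$ when each length is chosen in advance. When rollouts may be stopped adaptively, it is
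$$\frac{RM}{\varepsilon^2}\,\log\frac1\varepsilon\;\log\Big(2+\frac{\log(1/\varepsilon)}{M}\Big).$$
Both logarithmic factors are necessary even with a generative model. The matching learner observes only whether each state is accepting.

## 1 INTRODUCTION

Reinforcement learning (RL) with Linear Temporal Logic (LTL) objectives asks for a policy that visits an accepting set infinitely often. No finite rollout decides this event, and finite-sample guarantees are impossible in unrestricted environments (Yang et al., 2021; Alur et al., 2022). Positive results therefore need assumptions that tie finite behavior to infinite behavior.

The analysis of RACE (Anonymous, 2026) uses two such assumptions, both meaningful in continuous state spaces. One bounds the expected waiting time for acceptance on satisfying trajectories by $R$. The other bounds the expected number of accepting visits on failing trajectories by $M$. Theorem 3 of that paper shows that maximizing a $\gamma$-discounted average of $L$-step reachability probabilities loses at most
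$$\frac{R}{L+1}+(1-\gamma)(L+1)M \tag{1}$$
in satisfaction probability. It gives no matching lower bound and explicitly leaves sample complexity unaddressed.

In this paper, we settle the first question and, for finite policy classes, the second. With the best choice of $L$, bound (1) can be improved by the factor $2\sqrt2$ as $\gamma\uparrow1$, and by no more. Moreover, an undiscounted version of the window objective is asymptotically minimax among *all* ways of using length-$T$ rollouts, including the leading constant.

Much larger gains come from deciding when to end a rollout. Accuracy $\varepsilon$ requires some rollouts of length $\Omega(RM/\varepsilon^2)$. Yet with adaptive stopping, the *entire* budget per policy exceeds that length by only logarithmic factors. We identify these factors: for fixed $R$ and $M$, the optimal rate is $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$. Training with a fixed rollout length, as in RACE, has worst-case rate $\varepsilon^{-4}$ at best.

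## 2 RELATED WORK

The parameter $M$ appears in Voloshin et al. (2023), who bound the regret of eventual discounting by $2M\log(1/\gamma)$. Their objective is evaluated on infinite trajectories. Anonymous (2026), the closest work to ours, adds the parameter $R$ and the window objective. We know of no earlier matching bounds in these two parameters.

Existing finite-sample guarantees use other side information. Examples are the smallest transition probability (Daca et al., 2017), the expected conditional distance for reachability (Svoboda et al., 2024), and the $\varepsilon$-recurrence time (Perez et al., 2024). The smallest transition probability and the recurrence time are not controlled by $R$ and $M$, even when every state is accepting. Adaptive stopping for liveness properties is used by Daca et al. (2017) and Esparza & Fischer (2025). Esparza & Grande (2023) restart a system after long stretches without acceptance, with the aim of producing one run that has a given property.

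Our estimators build on multilevel Monte Carlo (Giles, 2008) and randomized truncation, or Russian roulette (McLeish, 2011; Rhee & Glynn, 2015). Soudjani et al. (2017) apply multilevel methods to statistical model checking. When variance decays exactly as fast as cost grows, the standard multilevel bound is $\varepsilon^{-2}\log^2(1/\varepsilon)$. Our new ingredients are a two-score stopping rule that beats this rate here and a chain showing that the rule is optimal. The reductions between estimation and selection are standard bandit arguments (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004; Kaufmann et al., 2016).

## 3 BACKGROUND AND PROBLEM SETUP

### 3.1 Büchi Objectives

We work directly with a product MDP. It has a measurable state space, an accepting set $F$, an arbitrary initial distribution, and a class $\Pi$ of stationary Markov policies. Any MDP with a marked set $F$ represents the formula $\mathsf{GF}p$, where $p$ labels $F$. In examples, $\top$ and $\bot$ are accepting and non-accepting absorbing states.

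For a trajectory $(x_t)_{t\ge0}$, define
$$W_t:=\inf\{k\ge0:x_{t+k}\in F\},\qquad N_F:=\sum_{t\ge0}\mathbf 1\{x_t\in F\},\qquad \mathcal A:=\{N_F=\infty\}.$$
The satisfaction probability is $B(\pi):=\Pr_\pi(\mathcal A)$. The *regret* of $\pi$ is $\sup_{\pi'\in\Pi}B(\pi')-B(\pi)$.

**Definition 1 ($(R,M)$-instance).** *Let $R,M\ge1$. An MDP with a class $\Pi$ is an $(R,M)$-instance if every $\pi\in\Pi$ satisfies*

- **B1.** $\mathbb E_\pi[W_t\mid\mathcal A]\le R$ *for every $t\ge0$;*
- **B2.** $\mathbb E_\pi[N_F\mid\mathcal A^c]\le M$.

These are assumptions B1–B2 of Anonymous (2026). A requirement conditioned on a null event is vacuous.

### 3.2 Rollout Protocols

A rollout of length $T$ reveals $x_0,\dots,x_{T-1}$ under a chosen $\pi\in\Pi$ and costs $T$ steps. The learner knows $R$, $M$, $F$ and $\Pi$, but not the dynamics. It is *$(\varepsilon,\delta)$-correct* if, on every $(R,M)$-instance with $|\Pi|=n$, it returns a policy in $\Pi$ of regret at most $\varepsilon$ with probability at least $1-\delta$.

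**Definition 2 (Protocols).** *In the **fixed** protocol, all rollouts have one length, determined by $n,R,M,\varepsilon,\delta$. In the **scheduled** protocol, each length may depend on earlier rollouts but is chosen before $x_0$ is seen. In the **adaptive** protocol, a rollout may be ended after any observation.*

In every protocol, the choice of policy and the number of rollouts may depend on the data. We write $\mathsf N_{\rm fix}$, $\mathsf N_{\rm sch}$ and $\mathsf N_{\rm ada}$ for the infimum, over correct learners, of the worst-case expected number of steps.

## 4 BALANCING WAITING TIMES AND VISIT COUNTS

### 4.1 Optimality of Reachability Windows

**Finite rollouts.** For $L<T$, define
$$S_{T,L}:=\frac1{T-L}\sum_{t<T-L}\mathbf 1\{W_t\le L\},\qquad \kappa:=\sqrt{\frac{RM}{2T}}.$$
The score $S_{T,L}$ is determined by a rollout of length $T$.

**Theorem 1 (Minimax regret of finite rollouts).** *Let $R,M\ge1$ and $T\ge1$.*

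1. *Suppose $\kappa\le1/8$ and put $L=\lceil R/(2\kappa)\rceil$. On every $(R,M)$-instance, $\mathbb E_\pi|S_{T,L}-\mathbf 1_{\mathcal A}|\le2\kappa$ for all $\pi\in\Pi$, and every maximizer of $\mathbb E_\pi[S_{T,L}]$ has regret at most $\kappa+12\kappa^2$.*
2. *Put $\kappa_0=\min\{\kappa,1/2\}$. For every $n\ge2$, there are $n$ finite $(R,M)$-instances with common policies $\pi_1,\dots,\pi_n$ such that all length-$T$ rollouts have the same law. In instance $i$, every policy other than $\pi_i$ has regret $\kappa_0/(1-\kappa_0)$.*

By part 2, any randomized rule that sees only length-$T$ rollouts has expected regret at least $(1-1/n)\kappa_0/(1-\kappa_0)$ on some instance. The minimax regret over finite classes therefore lies in $[\kappa,\kappa+12\kappa^2]$ when $T\ge32RM$. It equals one when $T\le2RM$.

**The discounted objective.** Bound (1) concerns
$$J_L^{\infty,\gamma}(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(W_t\le L).$$
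Optimizing (1) over $L$ gives $(2+o(1))\sqrt{RM(1-\gamma)}$. Let $\rho(L,\gamma)$ be the supremum of the regret over all $(R,M)$-instances and all maximizers of $J_L^{\infty,\gamma}$.

**Theorem 2 (Sharp form of the RACE bound).** *For fixed $R,M\ge1$, as $\gamma\uparrow1$,*
$$\inf_{L\ge1}\rho(L,\gamma)=(1+o(1))\sqrt{RM(1-\gamma)/2}.$$

**The role of the window.** The window in Theorem 1 has length about $\sqrt{RT/(2M)}$. The practical RACE surrogate $J_H$ instead looks to the end of the rollout: it is a positively weighted average of $\Pr_\pi(W_t\le T-t)$ over $t<T$. Anonymous (2026) claims no regret guarantee for $J_H$ under B1–B2, and none is possible.

To see this, take $T\ge3$ and $x_0\notin F$. One policy visits $F$ only at time $T$, so it has $J_H=1$ and $B=0$. Another visits $F$ at all positive times, except that with probability $1/2$ it skips both $T-1$ and $T$. It has $J_H<1$ and $B=1$. These two policies form a $(1,1)$-instance.

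### 4.2 Sample Complexity

**Theorem 3 (Three protocols, three rates).** *Let $n\ge2$, $R,M\ge1$, $0<\varepsilon\le2^{-9}$ and $0<\delta\le1/4$. With absolute implied constants,*
$$\mathsf N_{\rm fix}=\Theta\Big(\frac{nRM}{\varepsilon^4}\log\frac1\delta\Big),\qquad \mathsf N_{\rm sch}=\Theta\Big(\frac{nRM}{\varepsilon^3}\log\frac1\delta\Big),$$
$$\mathsf N_{\rm ada}=\Theta\Big(\frac{nRM}{\varepsilon^2}\,\log\frac1\varepsilon\,\log\Big(2+\frac{\log(1/\varepsilon)}M\Big)\log\frac1\delta\Big).$$
*The upper bounds use only the bits $\mathbf 1\{x_t\in F\}$. The adaptive lower bound holds on MDPs with $n$ actions and $O(\log^2(1/\varepsilon))$ states, even if the learner may sample a transition from any state–action pair at unit cost.*

**The adaptive learner.** The learner reads a rollout in blocks of doubling length and keeps two scores. One grows with accepting visits, and B2 keeps it small on failing trajectories. The other grows with long waits, and B1 keeps it small on satisfying trajectories. The rollout continues with probability roughly the reciprocal of the larger score. An importance-weighted correction removes the resulting bias, and its variance is only the *smaller* score.

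**The hard instance.** The lower bound uses a ladder of $K\asymp\log(1/\varepsilon)$ time scales and hides part of the difference between two policies at each scale. B1 constrains each time separately, so every scale can reuse the waiting budget $R$. This produces the first logarithm.

When $M\ll K$, a failing trajectory can afford an accepting visit only once every $D\approx K/M$ scales. Spreading the waiting budget over the scales between visits produces a harmonic sum of order $\log D$. This is the second logarithm.

## 5 CONCLUSION

Under B1–B2, a suitably short reachability window is an asymptotically minimax use of finite rollouts. Sample efficiency depends mainly on the stopping protocol, and we determined its order for three such protocols.

**Limitations and future work.** Our results are worst-case statements, and the upper bounds require valid values of $R$ and $M$. Theorem 3 treats a finite policy class without shared structure. Its linear dependence on $n$ need not persist for structured classes, such as all policies of a tabular MDP. We do not analyze discriminator training. We also do not treat the stronger assumption B2′ of Anonymous (2026), which bounds the expected time of the last accepting visit on failing trajectories.

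## REFERENCES

R. Alur, S. Bansal, O. Bastani, and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. In *Principles of Systems Design*, 2022.

Anonymous. Learning reachability rewards for temporal-logic reinforcement learning. Submission to ICLR 2027, 2026.

P. Daca, T. A. Henzinger, J. Křetínský, and T. Petrov. Faster statistical model checking for unbounded temporal properties. *ACM Transactions on Computational Logic*, 2017.

J. Esparza and V. Fischer. Runtime verification for LTL in stochastic systems. arXiv:2508.07963, 2025.

J. Esparza and V. Grande. Black-box testing liveness properties of partially observable stochastic systems. arXiv:2303.03292, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

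E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

M. Perez, F. Somenzi, and A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. In *AAAI*, 2024.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

S. Soudjani, R. Majumdar, and T. Nagapetyan. Multilevel Monte Carlo method for statistical model checking of hybrid systems. arXiv:1706.08270, 2017.

J. Svoboda, S. Bansal, and K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. In *ICML*, 2024.

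C. Voloshin, A. Verma, and Y. Yue. Eventual discounting temporal logic counterfactual experience replay. In *ICML*, 2023.

C. Yang, M. Littman, and M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. arXiv:2111.12679, 2021.

## A PROOFS FOR REACHABILITY WINDOWS

### A.1 Two Inequalities

The first lemma gains a factor of two over Markov's inequality, because waiting times count down one step at a time.

**Lemma 1 (Window inequality).** *For every trajectory and all integers $s\ge1$ and $L\ge0$,*
$$\sum_{t<s}\mathbf 1\{W_t>L\}\le\frac1{2L+1}\sum_{t<s+L}W_t,\qquad \sum_{t\ge0}\mathbf 1\{W_t\le L\}\le(L+1)N_F.$$

*Proof.* Put $\widetilde W_t=\min\{W_t,s+L-t\}$ for $0\le t\le s+L$. Then $\widetilde W_{s+L}=0$, and for $t<s$ the event $W_t>L$ implies $\widetilde W_t>L$. The index range splits into intervals on which $\widetilde W$ takes the values $g-1,\dots,0$ for some $g\ge1$. Such an interval has sum $g(g-1)/2$ and contains $(g-L-1)_+$ values above $L$. For integer $g$,
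$$\tfrac12g(g-1)-(2L+1)(g-L-1)=\tfrac12(g-2L-1)(g-2L-2)\ge0.$$
Summing over the intervals proves the first inequality. The second, also used by Anonymous (2026), holds because a visit at time $u$ serves only the times $t\in[u-L,u]$. □

**Lemma 2 (Comparison).** *Let $S\in[0,1]$ be a trajectory score and let $k<1$. If $\mathbb E_\pi[1-S\mid\mathcal A]\le k$ and $\mathbb E_\pi[S\mid\mathcal A^c]\le k$ for all $\pi\in\Pi$, then every maximizer of $\mathbb E_\pi[S]$ has regret at most $k/(1-k)$.*

*Proof.* The hypotheses give $(1-k)B(\pi)\le\mathbb E_\pi[S]\le(1-k)B(\pi)+k$. Apply the left inequality to an arbitrary policy and the right one to the maximizer. □

### A.2 Proof of Theorem 1

**Upper bound.** Lemma 1 and B1–B2 give
$$\mathbb E_\pi[1-S_{T,L}\mid\mathcal A]\le\frac{RT}{(T-L)(2L+1)},\qquad \mathbb E_\pi[S_{T,L}\mid\mathcal A^c]\le\frac{(L+1)M}{T-L}.$$
Since $1/T=2\kappa^2/(RM)$ and $R,M\ge1$, our choice of $L$ satisfies
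$$\frac R{2L+1}\le\kappa,\qquad \frac{(L+1)M}T\le\kappa+4\kappa^2,\qquad \frac LT\le\kappa+2\kappa^2\le\frac{5\kappa}4.$$
Both conditional errors are therefore at most $k:=(\kappa+4\kappa^2)/(1-5\kappa/4)\le2\kappa$. Lemma 2 bounds the regret by
$$\frac k{1-k}\le\frac{\kappa(1+4\kappa)}{1-3\kappa}\le\kappa+12\kappa^2.$$

**Lower bound.** Put $p=\kappa_0/(1-\kappa_0)$ and $g=\lceil R/\kappa\rceil$, so that $p/(1+p)=\kappa_0$. The states are $\top$, $\bot$, and the pairs $(t,z)$ with $0\le t<T$ and $0\le z<g$. A pair is accepting exactly when $z=0$. Initially, $\top$ and $\bot$ each have mass $(1-p)/2$, and each $(0,z)$ has mass $p/g$.

There are $n$ actions, and $\pi_j$ always plays action $j$. For $t<T-1$, every action sends $(t,z)$ to $(t+1,(z-1)\bmod g)$. In instance $i$, action $i$ sends $(T-1,z)$ to $\top$, and the other actions send it to $\bot$. The law of $x_0,\dots,x_{T-1}$ depends on neither the policy nor the instance.

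In instance $i$, policy $\pi_i$ has $B=(1+p)/2$, and its failing trajectories never visit $F$. At a pair $(t,z)$ we have $W_t\le z$, with $z$ uniform. Hence
$$\mathbb E[W_t\mid\mathcal A]\le\frac{p(g-1)/2}{(1+p)/2}=\kappa_0(g-1)\le R.$$
Every other policy has $B=(1-p)/2$ and has $W_t=0$ on $\mathcal A$. It also satisfies
$$\mathbb E[N_F\mid\mathcal A^c]=\frac{pT/g}{(1+p)/2}=\frac{2\kappa_0T}g\le\frac{2\kappa^2T}R=M.$$
Thus B1–B2 hold, and the other policies have regret $p$. □

### A.3 Proof of Theorem 2

Write $h=1-\gamma$ and $L_0=\lceil\sqrt{R/(2Mh)}\,\rceil$.

**Upper bound.** Let $S=h\sum_t\gamma^t\mathbf 1\{W_t\le L\}$. Exchanging sums gives
$$1-S=h^2\sum_{s\ge1}\gamma^{s-1}\sum_{t<s}\mathbf 1\{W_t>L\}.$$
Lemma 1 and B1–B2 then yield
$$\mathbb E_\pi[1-S\mid\mathcal A]\le\frac{R(1+hL)}{2L+1},\qquad \mathbb E_\pi[S\mid\mathcal A^c]\le h(L+1)M.$$
At $L=L_0$, both bounds are $(1+o(1))\sqrt{RMh/2}$. Apply Lemma 2.

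For the lower bound, we give two instances, each with two constant-action policies.

**Windows $L\le L_0$.** Put $q=\min\{1,2R/(2L+1)\}$. With probability $q$, start uniformly in $\{0,\dots,2L+1\}$, where only $0$ is accepting. Otherwise start in $\top$.

Action 1 decrements the state cyclically. Its policy has $B=1$, $\mathbb E[W_t]=q(2L+1)/2\le R$ and $J_L^{\infty,\gamma}=1-q/2$. Action 2 sends states $z\le L$ to $\top$ and states $z>L$ to $\bot$. Its policy has $W_t\le1$ on $\mathcal A$, $N_F=0$ on $\mathcal A^c$, and $J_L^{\infty,\gamma}=B=1-q/2$. The second policy is thus a maximizer, with regret $q/2\ge\min\{1/2,R/(2L_0+1)\}$.

**Windows $L\ge L_0$.** Start in a non-accepting state. Action 2 draws $\nu\in\{\lfloor M\rfloor,\lceil M\rceil\}$ with mean $M$. It then follows a path that is accepting exactly at times $j(L+1)-1$ for $1\le j\le\nu$, and ends in $\bot$. Its policy has $B=0$ and
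$$J_L^{\infty,\gamma}=\beta_L:=\mathbb E[1-\gamma^{\nu(L+1)}].$$
Action 1 moves to $\top$ with probability $\beta_L$ and to $\bot$ otherwise, so its policy has $J_L^{\infty,\gamma}=B=\beta_L$. Both policies satisfy B1–B2. The second is a maximizer, with regret $\beta_L\ge\beta_{L_0}$.

In both cases the bound is independent of $L$ and equals $(1-o(1))\sqrt{RMh/2}$. □

## B UPPER BOUNDS IN THEOREM 3

### B.1 From Estimation to Selection

**Lemma 3 (Selection).** *Suppose that, for each $\pi$, one rollout of expected length at most $c$ yields a variable $X$ with $|\mathbb E_\pi X-B(\pi)|\le\varepsilon/4$ and $\operatorname{Var}_\pi X\le\sigma^2$, where $\sigma\ge1$. Then there is an $(\varepsilon,\delta)$-correct learner using $O(nc\sigma^2\varepsilon^{-2}\log(1/\delta))$ expected steps.*

*Proof.* We use median elimination (Even-Dar et al., 2006). In round $r\ge1$, put $\eta_r=(\varepsilon/16)(3/4)^{r-1}$ and $\delta_r=2^{-r}\delta/3$. For each of the $s$ surviving policies, take the median of $O(\log(1/\delta_r))$ averages, each of $\lceil4\sigma^2/\eta_r^2\rceil$ fresh copies of $X$. By Chebyshev's and Hoeffding's inequalities, this estimate errs by more than $\eta_r$ with probability at most $\delta_r$. Keep the $\lceil s/2\rceil$ policies with the largest estimates, and stop when one remains.

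Suppose the best surviving mean drops by more than $2\eta_r$ in round $r$. Then either the best policy's estimate is inaccurate, or all $\lceil s/2\rceil$ retained estimates are. By Markov's inequality, this has probability at most $3\delta_r$. Since $\sum_r2\eta_r=\varepsilon/2$ and $\sum_r3\delta_r=\delta$, the regret is at most $\varepsilon/2+2(\varepsilon/4)$ with probability at least $1-\delta$.

Round $r$ has at most $4n2^{-r}$ survivors. The number of rollouts is therefore of order
$$n\sigma^2\varepsilon^{-2}\sum_r(8/9)^r\big(r+\log(1/\delta)\big)=O\big(n\sigma^2\varepsilon^{-2}\log(1/\delta)\big).\qquad\square$$

For the rest of this appendix, fix a policy and omit it from the notation.

### B.2 Fixed and Scheduled Rollouts

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $T_j=4^j\lceil32RM\rceil$. Let $Y_j$ be the score of Theorem 1(1), computed on the first $T_j$ states. Then $\mathbb E|Y_j-\mathbf 1_{\mathcal A}|\le2^{-j}/4$.

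In the fixed protocol, take $X=Y_J$. This gives $\sigma^2=1$ and $c=O(RM/\varepsilon^2)$.

In the scheduled protocol, draw $j\in\{0,\dots,J\}$ with probability $q_j\propto2^{-3j/2}$. Run $T_j$ steps and return $X=(Y_j-Y_{j-1})/q_j$, where $Y_{-1}=0$. Then $\mathbb EX=\mathbb EY_J$. Since $\mathbb E(Y_j-Y_{j-1})^2\le2^{-j}$,
$$\mathbb EX^2\le\sum_j\frac{2^{-j}}{q_j}=O(\varepsilon^{-1/2}),\qquad c=\sum_jq_jT_j=O(RM\varepsilon^{-1/2}).$$
Lemma 3 gives both upper bounds.

### B.3 Adaptive Rollouts

**Blocks and scores.** Let $K$ be the least positive integer with $2^K\ge288K/\varepsilon^2$, so $K=\Theta(\log(1/\varepsilon))$. Starting at time zero, form consecutive blocks $I_0,\dots,I_{K-1}$ of lengths $\ell_i=2^i\lceil RM\rceil$.

Let $c_i$ count the accepting visits in $I_i$, and call the block *empty* if $c_i=0$. Let $d_i$ be the number of consecutive empty blocks ending with $I_i$, so $d_i=0$ if $c_i>0$. Define
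$$u_i=\frac{K(c_i+1)}M,\qquad v_i=\frac{\max\{d_i,1\}\,\ell_i}{R(c_i+1)},\qquad Z_i=\frac1{\ell_i}\sum_{t\in I_i}(2W_t+1).$$
The scores $u_i$ and $v_i$ are observable at the end of $I_i$. The variable $Z_i$ is used only in the analysis, and B1 gives $\mathbb E[Z_i\mid\mathcal A]\le3R$.

**Lemma 4 (Score bounds).** *We have $Z_i\ge\ell_i/(c_i+1)$. Moreover,*
$$\mathbb E[\max_iu_i\mid\mathcal A^c]\le2K,\qquad \mathbb E[\max_iv_i\mid\mathcal A]\le3K.$$

*Proof.* Cut $I_i$ after each accepting visit. This gives at most $c_i+1$ pieces. On a piece of length $g$, the waiting times are at least $g-1,\dots,0$, so the sum of $2W_t+1$ is at least $g^2$. Cauchy–Schwarz gives $\ell_iZ_i\ge\ell_i^2/(c_i+1)$.

The bound on $u_i$ follows from $c_i\le N_F$, B2 and $M\ge1$.

For $v_i$, we show that $Rv_i\le\sum_{j<K}Z_j$. When $d_i\le1$, this follows from the first claim. When $d_i\ge2$, every time in the preceding $d_i-1$ blocks has $W_t\ge\ell_i$. All $d_i$ blocks of the run then have $Z_j\ge\ell_i$, while $Rv_i=d_i\ell_i$. Take the maximum over $i$ and the expectation given $\mathcal A$. □

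**A verdict for the full trajectory.** Put $Q=12K/\varepsilon$ and initialize $U=V=0$. After block $i$, make two updates in order:
$$U\leftarrow\max\{U,\min\{u_i,Q\}\},\qquad V\leftarrow\max\{V,\min\{v_i,Q\}\}.$$
Stop at the first update that reaches $Q$. Set $Y=1$ if it updated $U$, and $Y=0$ if it updated $V$. Such an update exists because $u_{K-1}v_{K-1}\ge K2^{K-1}\ge Q^2$.

Lemma 4 and Markov's inequality give $\Pr(Y=1\mid\mathcal A^c)\le2K/Q$ and $\Pr(Y=0\mid\mathcal A)\le3K/Q$. Hence
$$|\mathbb EY-B|\le\varepsilon/4. \tag{2}$$

**Randomized stopping.** Number the updates $k=1,\dots,k_*$. Let $w_k=1+U+V$ after update $k$, with $w_0=1$. Let $y_k=1$ for an update of $U$ and $y_k=0$ for an update of $V$. Draw $\xi$ uniformly from $(0,1]$, independently of the trajectory, and define
$$H_k=w_k\mathbf 1\{\xi w_k\le1\},\qquad X=YH_{k_*}+\sum_{k=1}^{k_*}y_k(H_{k-1}-H_k).$$
The weights are nondecreasing, so once $H_k=0$ all later terms vanish. The learner can therefore compute $X$ while ending the rollout at the first update with $H_k=0$, or at update $k_*$ if there is none.

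**Proposition 1 (Two-score estimator).** *We have $\mathbb EX=\mathbb EY$ and $\operatorname{Var}X\le4K$. The expected rollout length is at most $8RM+4RM\log_2(1+K/M)$.*

*Proof.* **(i) Mean and variance.** Since $H_0=1$,
$$X-Y=\sum_k(Y-y_k)(H_k-H_{k-1}).$$
Condition on the full trajectory. Then $\mathbb EH_k=1$ and $\mathbb E[H_jH_k]=w_j$ for $j\le k$. The increments of $H$ are therefore centered and orthogonal, with variances $w_k-w_{k-1}$. Thus $X$ has conditional mean $Y$ and conditional variance
$$\sum_k(Y-y_k)^2(w_k-w_{k-1}).$$
This sum equals the final value of $V$ when $Y=1$, and the final value of $U$ when $Y=0$. In either case it is the smaller of the two, and hence at most $\min\{\max_iu_i,\max_iv_i\}$. Applying Lemma 4 separately on $\mathcal A$ and $\mathcal A^c$ gives $\operatorname{Var}X\le3K+1/4\le4K$.

**(ii) Length.** Block $0$ costs at most $2RM$. Block $i+1$ is sampled only if there is no verdict yet and $\xi(1+U+V)\le1$. The absence of a verdict implies $U\ge u_i$ and $V\ge v_i$. Given the trajectory, the expected cost after block $0$ is therefore at most
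$$C:=\sum_{i<K}\frac{2\ell_i}{\max\{u_i,v_i\}}.$$

On $\mathcal A$, use $2\ell_i/u_i\le2MZ_i/K$. This gives $\mathbb E[C\mid\mathcal A]\le6RM$.

On $\mathcal A^c$, use $2\ell_i/v_i$. A nonempty block contributes at most $4Rc_i$. A maximal run of $r$ empty blocks contributes at most
$$2R\sum_{d=1}^r\frac1d\le2R\log_2(1+r).$$
There are at most $N_F+1$ such runs, of total length at most $K$. Padding with runs of length zero and using concavity of the logarithm, we obtain
$$C\le4RN_F+2R(N_F+1)\log_2\Big(1+\frac K{N_F+1}\Big).$$
The map $x\mapsto x\log_2(1+K/x)$ is increasing and concave. Jensen's inequality and B2 give $\mathbb E[C\mid\mathcal A^c]\le4RM+4RM\log_2(1+K/M)$. Adding block $0$ proves the bound. □

Equation (2), Proposition 1 and Lemma 3 prove the upper bound on $\mathsf N_{\rm ada}$.

## C LOWER BOUNDS IN THEOREM 3

### C.1 Change of Measure

Call three finite Markov chains $P^0,P^1,P^2$ a *hard triple* if:

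- they share their states, accepting set and initial distribution;
- each satisfies B1–B2;
- $B(P^{\theta+1})-B(P^\theta)>\varepsilon$ for $\theta=0,1$.

The associated *base instance* has $n$ actions. Action 1 follows $P^1$, and all other actions follow $P^0$. Policy $\pi_i$ always plays action $i$. Let $N_i(x)$ count the transitions sampled from $x$ with action $i$. We write $\mathrm{kl}$ for the binary relative entropy.

**Lemma 5 (Information requirement).** *On the base instance, every correct learner of finite expected cost satisfies, for each $i\ge2$,*
$$\sum_x\mathbb E[N_i(x)]\;\mathrm{KL}\big(P^0(x,\cdot)\,\|\,P^2(x,\cdot)\big)\ge\tfrac14\ln(1/\delta).$$
*This remains true if the learner may sample any state–action pair.*

*Proof.* Form an alternative instance in which action $i$ follows $P^2$. The learner outputs $\pi_1$ with probability at least $1-\delta$ in the base instance, and at most $\delta$ in the alternative. By the chain rule, the left side is the relative entropy between the two laws of the transcript. Data processing, as in Lemma 1 of Kaufmann et al. (2016), bounds it below by
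$$\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}\delta\ge\tfrac14\ln\frac1\delta.\qquad\square$$

### C.2 Adaptive Rollouts

**Proposition 2 (Ladder).** *Let $K=\lfloor\log_2(1/(256\varepsilon))\rfloor$, $D=\lceil K/M\rceil$ and $\Lambda=1+\ln D$. There is a hard triple with $2KD+2$ states such that, at every state $x$,*
$$\mathrm{KL}\big(P^0(x,\cdot)\,\|\,P^2(x,\cdot)\big)\le\frac{2^{15}\varepsilon^2}{RMK\Lambda}.$$

Here $1\le D\le K=\Theta(\log(1/\varepsilon))$ and $\Lambda=\Theta(\log(2+K/M))$. Summing Lemma 5 over $i\ge2$ therefore proves the lower bound on $\mathsf N_{\rm ada}$, including the generative-model claim.

*Proof.* **(i) Parameters.** Put $m=\max\{1,M/K\}$. At least one of $m$ and $D$ equals one, and
$$M/2\le mK/D\le M. \tag{3}$$
For $1\le d\le D$, define
$$\phi_d=\frac1{\max\{d,\sqrt D\}},\qquad f_d=\frac{D\phi_d^2}\Lambda.$$
These weights satisfy
$$\phi_d/\Lambda\le f_d\le1,\qquad \sum_ddf_d\le D,\qquad \sum_d\phi_d\ge\Lambda/2. \tag{4}$$
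The first claim uses $1/D\le\phi_d\le1/\sqrt D$. The second uses $\phi_d\le1/d$ and $\sum_d1/d\le\Lambda$. For the third, integral comparison gives
$$\sum_d\phi_d\ge\frac1D+\int_1^D\frac{dz}{\max\{z,\sqrt D\}}=\frac1D+1-\frac1{\sqrt D}+\frac{\ln D}2\ge\frac\Lambda2.$$

For $1\le j\le K$ and $\theta\in[0,2]$, put
$$g_j=R2^j,\qquad \alpha=\frac{16\varepsilon D}{K\Lambda},\qquad h^\theta_{j,d}=\frac{2^{-j}f_d}8+\theta\alpha\phi_d.$$
Since $D\le K$ and $\varepsilon\le2^{-K}/256$, we have $2\alpha\phi_d\le2^{-K}f_d/8$. Thus
$$2^{-j}f_d/8\le h^\theta_{j,d}\le2^{-j}f_d/4. \tag{5}$$

**(ii) The chain $P^\theta$.** The states are $\top$, $\bot$, and the *ladder states* $(j,d,b)$. A ladder state has level $1\le j\le K$, phase $1\le d\le D$ and bit $b\in\{0,1\}$. It is accepting exactly when $b=1$. Initially, $\top$ and $\bot$ each have mass $1/3$, and each $(1,d,0)$ has mass $1/(3D)$.

From $(j,d,b)$, the chain moves to $(j,d,0)$ with probability $1-1/g_j$. Otherwise it makes a *tick*. A tick moves to $(j,d,1)$ with probability $1-1/m$, and *leaves the level* with probability $1/m$. On leaving, the chain moves to $\top$ with probability $h^\theta_{j,d}$. With the remaining probability it moves to
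$$\begin{cases}\bot,&j=K,\\ (j+1,d+1,0),&j<K,\ d<D,\\ (j+1,1,1),&j<K,\ d=D.\end{cases}$$
The ladder is transient, so $\mathcal A$ is almost surely the event of absorption in $\top$. Both $\mathcal A$ and $\mathcal A^c$ have probability at least $1/3$.

We compare $P^\theta$ with the *reference chain* in which all $h_{j,d}$ are zero. Transition probabilities between ladder states can only increase under this change, so the same holds for the probability of each ladder state at each time. In the reference chain, the level process is independent of the initial phase. The phase is therefore uniform given the time and the level.

**(iii) Assumption B2.** Start the reference chain in the ladder. In expectation, it makes $m-1$ accepting visits by ticks within each level. It enters each level after the first through an accepting state with probability $1/D$. Its expected number of accepting visits is
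$$K(m-1)+(K-1)/D\le mK/D\le M,$$
where we used (3) and the fact that $m=1$ or $D=1$. Hence $\mathbb E[N_F\mathbf 1_{\mathcal A^c}]\le M/3$ under $P^\theta$, which proves B2.

**(iv) Assumption B1.** Start $P^\theta$ at $(j,d,b)$, and let $d\oplus l$ denote the phase $l$ levels later. Absorption in $\top$ from level $j+l$ has probability at most $h^\theta_{j+l,d\oplus l}$.

On that event, $W_0$ is at most the sum of the times to the first tick at levels $j,\dots,j+\min\{l,D-d\}$. Indeed, a tick that stays in its level enters $F$, and so does leaving the last of these levels. Given all tick outcomes, these times are geometric with means $g_j,g_{j+1},\dots$. Their means sum to at most $2R\,2^{j+\min\{l,D-d\}}$. By (5) and $f\le1$,
$$\mathbb E_{(j,d,b)}[W_0\mathbf 1_{\mathcal A}]\le\frac R2\sum_{l=0}^{K-j}f_{d\oplus l}\,2^{\min\{l,D-d\}-l}\le\frac R2\Big(\sum_{e=d}^Df_e+1\Big).$$
By (4), the average of the right side over $d$ is
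$$\frac R2\Big(\frac1D\sum_eef_e+1\Big)\le R.$$
At time $t$, the reference chain has mass at most $1/3$ on the ladder, with uniform phase. The Markov property and the comparison in (ii) give $\mathbb E[W_t\mathbf 1_{\mathcal A}]\le R/3$. This proves B1.

**(v) Separation.** We have
$$B(P^\theta)=\frac13+\frac1{3D}\sum_{d=1}^D\Big[1-\prod_{j=1}^K\big(1-h^\theta_{j,d\oplus(j-1)}\big)\Big].$$
By (5), the values $h^\theta$ in each product sum to at most $1/4$. Every subproduct is therefore at least $3/4$. Differentiating and using (4),
$$\frac{dB(P^\theta)}{d\theta}\ge\frac1{3D}\cdot\frac34\,K\alpha\sum_d\phi_d\ge\frac{K\alpha\Lambda}{8D}=2\varepsilon.$$
Thus $P^0,P^1,P^2$ form a hard triple.

**(vi) Information.** The kernels differ only in what happens on leaving a level. We use (5) and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The relative entropy at a ladder state of level $j$ and phase $d$ is at most
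$$\frac1{mg_j}\cdot\frac{4\alpha^2\phi_d^2}{\frac34\cdot2^{-j}f_d/8}=\frac{128\,\alpha^2\Lambda}{3mRD}=\frac{2^{15}\varepsilon^2D}{3mRK^2\Lambda}\le\frac{2^{15}\varepsilon^2}{RMK\Lambda},$$
where the last step uses (3). At $\top$ and $\bot$ it is zero. □

### C.3 Scheduled Rollouts

Put $p=8\varepsilon$. Use the transition rules of C.2(ii) with $K=D=1$ and the new parameters
$$g_1=\frac R{3p},\qquad m=\frac M{3p},\qquad h^\theta_{1,1}=\frac{1+\theta}4.$$
Give initial mass $1/3$ to $\top$, mass $p$ to $(1,1,0)$, and the rest to $\bot$.

Both $\mathcal A$ and $\mathcal A^c$ have probability at least $1/3$. Also,
$$\mathbb E[W_t\mathbf 1_{\mathcal A}]\le pg_1=R/3,\qquad \mathbb E[N_F\mathbf 1_{\mathcal A^c}]\le pm=M/3.$$
Consecutive satisfaction probabilities differ by $p/4=2\varepsilon$, so this is a hard triple.

A transition from a ladder state has relative entropy $\mathrm{kl}(1/4,3/4)/(mg_1)\le9p^2/(RM)$. All other transitions have relative entropy zero. A scheduled length is chosen before $x_0$ is seen, so a rollout of length $T$ makes at most $pT$ ladder transitions in expectation. By Lemma 5, each $\pi_i$ with $i\ge2$ requires at least $RM\ln(1/\delta)/(36p^3)$ expected steps. This proves the lower bound on $\mathsf N_{\rm sch}$.

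### C.4 Fixed Rollouts

Let $T$ be the common length. If $\kappa>\varepsilon$, the instances of Theorem 1(2) are indistinguishable, and each has a different unique policy of regret at most $\varepsilon$. The learner then succeeds with probability at most $1/2$ on one of them. Correctness therefore forces $T\ge RM/(2\varepsilon^2)$.

Now let $P^\theta$ start in a non-accepting state, move to $\top$ with probability $1/2+2\theta\varepsilon$, and move to $\bot$ otherwise. Here $W_t\le1$ on $\mathcal A$ and $N_F=0$ on $\mathcal A^c$, so these chains form a hard triple. A whole rollout has relative entropy $O(\varepsilon^2)$. By Lemma 5, the learner needs $\Omega(n\varepsilon^{-2}\log(1/\delta))$ rollouts in expectation, each costing $T$ steps. This proves the lower bound on $\mathsf N_{\rm fix}$ and completes the proof of Theorem 3. □
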